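# Spillover of Overlap Violations across Doses in Distance Covariance and Kernel Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average dose-response function is identified on any interval of doses where the source population overlaps the target population. Guarantees for distance covariance optimal weights (DCOW), and for their source-to-target extension, assume overlap at all doses. We show that this assumption cannot be localized when the weights are fitted to the full sample. Suppose that covariates and doses are bounded and that some part of the target population can receive every dose. If the target design has positive mass outside the source support, the weighted sample has the wrong limit on *every* interval where overlap holds. For generic misspecification of the outcome model, the estimator is then inconsistent in integrated error on each such interval. In one example, recording the dose as a percentage instead of a fraction reverses the estimated effect. When overlap holds but the oracle weight has only a bounded $q$th moment, $1<q<2$, the worst-case imbalance in smooth functions has exact order $n^{-(1-1/q)}$, even at doses with no confounding and no covariate shift. Finally, with nonnegative weights, every fixed continuous characteristic kernel suffers spillover in some design, whereas the uncapped Wasserstein projection never does.

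*Keywords:* average dose-response function, balancing weights, covariate shift, maximum mean discrepancy, positivity

## 1 Introduction

With a continuous treatment, overlap rarely holds over the whole range of doses. Frail patients are not given the highest doses of a drug, and remote counties do not experience the worst air pollution. Analysts therefore report the average dose-response function (ADRF) only where overlap is credible. For the pseudo-outcome estimator of Kennedy et al. (2017) with known weights, this is justified, because the estimate at a dose involves only the weights of units treated near that dose.

Balancing methods instead choose all weights in one optimization. Huling et al. (2024) minimize a distance-covariance criterion, and Cheng and Chen (2026) extend it to a target population with shifted covariates. Kallus and Santacatterina (2019) and Martinet (2020) use other kernel criteria. Huling et al., Martinet, and Cheng and Chen prove that the weighted sample converges to the desired product law, each assuming overlap at all doses. The binwise method of Sengupta and Imai (2026) is also analysed under global overlap. Verdinelli and Wasserman (2026) drop overlap and bound the ADRF where it is not identified. These results leave open what a violation at some doses does to balancing weights at the others, where the ADRF is still identified.

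We answer this question in three parts, for bounded covariates and doses. First, the DCOW criterion has an all-or-nothing property. Provided some part of the target population can receive every dose, the limit of the weighted sample is either correct at all doses or wrong on every interval with overlap (Theorem 1). Distance from the violation gives no protection. The result holds in any covariate dimension, with or without covariate shift.

Second, we quantify the cost of overlap that is merely weak. With source sample size $n$, a target sample of at least comparable size, and a bounded $q$th moment of the oracle weight, $1<q<2$, the worst-case imbalance in smooth functions has order $n^{-(1-1/q)}$ (Theorem 2). This order is attained at doses where the oracle weight equals one. For $q<5/3$, the unaugmented estimator therefore loses the usual $n^{-2/5}$ rate in the worst case.

Third, no other fixed kernel eliminates spillover. For every continuous characteristic kernel there is a design in which the optimal nonnegative weights, with a diverging cap, have the wrong limit on an interval with overlap (Theorem 3).

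Our main tools are classical. We use the Hilbert-space form of distance covariance (Székely et al., 2007; Sejdinovic et al., 2013). The use of potentials, and the idea of sweeping a measure onto a set, come from potential theory (Landkof, 1972). The proof of Theorem 3 uses alternating projections (Cheney and Goldstein, 1959).

## 2 Notation and problem setup

We observe $n$ i.i.d. source units $(X_i,A_i,Y_i)$ and $n_T$ i.i.d. target covariates $X_j^T$. Both sizes diverge, and $N=n+n_T$. The target sample is either independent of the source sample or, as in the original DCOW, equal to the source covariates.

Let $P_S$ be the source law of $Z=(X,A)$, with dose marginal $P_A$, and let $P_T$ be the target covariate law. We call $(P_S,P_T)$ the *design*. The weights aim at
$$\nu=P_T\otimes P_A .$$
We write $\pi(F)=\int F\,d\pi$, use $\pi^X$ for the covariate marginal of $\pi$, and use $\rightsquigarrow$ for weak convergence.

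**Assumption 1.** The laws $P_S$ and $\nu$ live on $\Omega=\mathcal X\times[0,R]$, where $\mathcal X\subset\mathbb R^p$ is compact. The law $P_A$ has a continuous positive density $p_A$ on $[0,R]$.

### 2.1 Weighting criterion

Let $\omega_d(t)=(c_d\|t\|^{d+1})^{-1}$, with $c_d$ chosen so that $\int_{\mathbb R^d}\{1-\cos(t^\top x)\}\omega_d(t)\,dt=\|x\|$ (Székely et al., 2007, Lemma 1). Let $\phi_T$ and $\phi_A$ be the characteristic functions of $P_T$ and $P_A$. Define
$$\xi(x)=e^{it^\top x}-\phi_T(t)\in L^2(\omega_p),\qquad \alpha(a)=e^{isa}-\phi_A(s)\in L^2(\omega_1),$$
regarding both spaces as real Hilbert spaces. Put $\Phi=(\xi\otimes\alpha,\xi,\alpha)$ and $\Phi\pi=\int\Phi\,d\pi$. For a probability measure $\pi$, the population criterion of Cheng and Chen (2026) is
$$D(\pi)=\|\Phi\pi\|^2=\|\pi(\xi\otimes\alpha)\|^2+\|\pi(\xi)\|^2+\|\pi(\alpha)\|^2 .$$
These are their distance-covariance term and their two energy distances. Equivalently, $D(\pi)=\iint k\,d\pi\,d\pi$, where
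$$k=c_Xc_A+c_X+c_A,\qquad c_X(x,x')=-\|x-x'\|+E\|x-T\|+E\|x'-T\|-E\|T-T'\|. \tag{1}$$
Here $T,T'$ are independent draws from $P_T$, and $c_A$ is defined in the same way from $P_A$.

For a weight vector $w$, let $\pi_w=n^{-1}\sum_iw_i\delta_{Z_i}$. Define $\Phi_N$ like $\Phi$, with empirical characteristic functions. The weights solve
$$\text{minimize } D_N(w)=\|\Phi_N\pi_w\|^2\quad\text{subject to}\quad \sum_iw_i=n,\quad 0\le w_i\le M_N. \tag{2}$$
This form shows that the objective is convex on the feasible set, so local minima play no part in what follows.

**Assumption 2.** The cap satisfies $M_N\to M\in(1,\infty]$. The vector $\hat w$ depends only on covariates and doses, is feasible, and comes within $\epsilon_N$ of the minimum in (2), where $\epsilon_N\to0$ almost surely.

Cheng and Chen use a fixed cap in their theory and $M_N=\max(500,n/4)$ in their computations. Both are covered. So is a penalty $\lambda_Nn^{-1}\sum_iw_i^2$ with $\lambda_N\to0$ (Supplementary Section A.2).

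### 2.2 Local and global overlap

**Definition 1.** A nonempty open interval $I\subset(0,R)$ is an *overlap interval* if $\nu\le WP_S$ on $\mathcal X\times I$ for some $W<M$.

On an overlap interval, the oracle weight $w^*=d\nu/dP_S$ exists, is bounded, and stays below the cap.

For finite $M$, let $\mathcal C_M$ be the set of probability measures $\pi\le MP_S$. Let $\mathcal C_\infty$ be the set of probability measures on $\operatorname{supp}P_S$. We say that *global overlap fails* if $\nu\notin\mathcal C_M$. This happens for every $M$ when $\nu$ has positive mass outside the source support. For finite $M$ it also happens when $w^*>M$ with positive probability.

### 2.3 Two-sample local linear estimator

Under the usual consistency, ignorability and transportability conditions, the mean potential outcome $\mu^*(x,a)$ is common to both populations and equals the source regression function. The target ADRF is $\theta(a)=\int\mu^*(x,a)\,dP_T(x)$. The estimator $\hat\theta$ of Cheng and Chen is the local linear regression of
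$$\tilde Y_i=\hat w_i\{Y_i-\hat\mu(X_i,A_i)\}+n_T^{-1}\sum_j\hat\mu(X_j^T,A_i)$$
on $A_i$, with kernel $K$ and bandwidth $h$. We set it to zero where the design matrix is singular. It is *unaugmented* if $\hat\mu=0$.

**Assumption 3.** The function $\mu^*$ is continuous on $\Omega$, and $\operatorname{var}(Y\mid X,A)$ is bounded. For some continuous $\bar\mu$, $\|\hat\mu-\bar\mu\|_\infty=o_p(1)$. The kernel $K$ is a symmetric Lipschitz density supported on $[-1,1]$. Finally, $h\to0$ and $nh/\log n\to\infty$.

## 3 Optimization weights when overlap fails

### 3.1 Population target

The weighted sample has a limit whether or not overlap holds.

**Proposition 1 (Limit of the weighted sample).** Suppose that Assumptions 1 and 2 hold.

(a) $D$ has a unique minimizer $\pi^\dagger$ over $\mathcal C_M$, and $\pi_{\hat w}\rightsquigarrow\pi^\dagger$ almost surely. Moreover, $D(\pi^\dagger)=0$ if and only if $\nu\in\mathcal C_M$, in which case $\pi^\dagger=\nu$.

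(b) If Assumption 3 also holds, then for continuous $g$ with compact support in $(0,R)$,
$$\int g(\hat\theta-\theta)\,dP_A=(\pi^\dagger-\nu)\{(\mu^*-\bar\mu)g\}+\zeta_N+o_p(1).$$
Here $\zeta_N$ has mean zero and bounded variance. It is $o_p(1)$ if $\pi^\dagger$ has no atom in $\mathcal X\times\operatorname{supp}g$.

Supplementary Section A contains the proof.

### 3.2 Spillover to every overlap interval

One might hope that $\pi^\dagger$ differs from $\nu$ only near the doses where overlap fails. The following condition rules this out.

**Assumption 4 (An always-eligible subpopulation).** There is a covariate law $Q$ with $\operatorname{supp}Q\subset\operatorname{supp}P_T$ and $Q\otimes P_A\in\mathcal C_M$.

When $M=\infty$, this asks only for one point $x_0\in\operatorname{supp}P_T$ with $\{x_0\}\times[0,R]\subset\operatorname{supp}P_S$.

**Theorem 1 (All or nothing).** Suppose that Assumption 1 holds, and let $I$ be any overlap interval.

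(a) If Assumption 4 holds and global overlap fails, then $\pi^\dagger\ne\nu$ on $\mathcal X\times I$.

(b) If Assumption 4 holds with $Q\le LP_T$, there is a Lipschitz function $F$, vanishing outside $\mathcal X\times I$, such that
$$(\pi^\dagger-\nu)(F)\ge\min_{\pi\in\mathcal C_M}D(\pi).$$
The supremum norm and Lipschitz constant of $F$ are bounded in terms of $\Omega,I,p_A,L,W$ and $M$.

(c) Without Assumption 4, the conclusion of (a) still holds if the source covariates lie in $\operatorname{supp}P_T$ and $(\pi^\dagger)^X\ne P_T$.

The proof, in Supplementary Section B.1, has two steps. The criterion first trades marginal balance for independence, and so tilts the covariate marginal towards the always-eligible units. The centring in the distance covariance then compares the covariates at each dose with this tilted marginal, which carries the error to all doses. Part (b) says that the optimal value of the global criterion bounds the imbalance on each overlap interval from below.

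**Corollary 1 (Inconsistency).** Suppose that Assumptions 1–4 hold and global overlap fails. There are countably many closed hyperplanes in $C(\Omega)$, depending only on the design and $M$, with the following property. If $\mu^*-\bar\mu$ lies in none of them, then for every overlap interval $I$,
$$\int_I|\hat\theta-\theta|\,dP_A\quad\text{does not converge to zero in probability.}$$
In particular, this conclusion holds for the unaugmented estimator and some smooth $\mu^*$ that does not depend on the dose.

Thus a violation at any doses removes the weighting half of double robustness on all overlap intervals. The corollary is proved in Supplementary Section B.2.

### 3.3 Dependence on the unit of dose

Under global overlap, the limit does not depend on measurement units. Without it, the units determine which population is studied.

**Proposition 2 (Change of units).** Suppose that Assumptions 1 and 4 hold. Let $\pi_s^\dagger$ be the limit when the dose is recorded as $sA$, expressed on the original scale. As $s\to\infty$,
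$$\pi_s^\dagger\rightsquigarrow Q^\dagger\otimes P_A,$$
where $Q^\dagger$ minimizes the energy distance to $P_T$ among all laws $Q$ with $Q\otimes P_A\in\mathcal C_M$.

In this limit, a subgroup that is barred from an arbitrarily short range of doses is removed at every dose.

**Example 1 (Sign reversal).** Let $M=\infty$, let $P_T$ be uniform on $\{-1,1\}$, and let $P_A$ be uniform on $[0,R]$. Let $P_S(X=1\mid A=a)$ equal $1/2$ for $a\le R/2$ and zero otherwise. On $I=(0,R/2)$ we have $w^*=1$, so no adjustment is needed there. Nevertheless,
$$\pi^\dagger(X=1\mid A=a)=\frac{12}{24+R},\qquad a\in I .$$
Take $\mu^*(x,a)=(1+2x)a/R$, so that $\theta(a)=a/R$. For $g\in C_c(I)$, the unaugmented estimator satisfies
$$\int g\hat\theta\,dP_A\to\frac{24-R}{24+R}\int g\theta\,dP_A\quad\text{in probability.}$$
If the dose is recorded as a fraction of its maximum, the multiplier is $23/25$. If the same data are recorded as percentages, it is $-19/31$.

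Supplementary Sections B.3 and B.4 prove these claims. Section B.4 also shows that Assumption 4 cannot be dropped from Theorem 1(a), because symmetric violations can cancel.

## 4 Rates under weak overlap at other doses

We now let overlap hold everywhere, but only weakly at some doses. Throughout this section, $\mathcal X=[-1,1]^p$, $P_A$ is uniform on $[0,1]$, and the two samples are independent with $n=O(n_T)$. The vector $\hat w$ solves (2) exactly with $M_N=\max(500,n/4)$. Statements about $\hat\theta$ are under Assumption 3.

Let $I=(0,1/2)$. Let $\mathcal P_q$ be the class of designs with $\nu\ll P_S$, $\int(w^*)^q\,dP_S\le2$, and $w^*=1$ on $\mathcal X\times I$.

**Theorem 2 (Exact order of the imbalance).** Fix $1<q<2$ and put $r_n=n^{-(1-1/q)}$. The following hold for large $n$.

(a) For every smooth $F$,
$$\sup_{\mathcal P_q}E|(\pi_{\hat w}-\nu)(F)|\le C_Fr_n .$$

(b) Let $F(x,a)=x_1g(a)$, where $g\in C_c^\infty(I)$ and $\int g=1$. Then, for some $c>0$,
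$$\sup_{\mathcal P_q}E|(\pi_{\hat w}-\nu)(F)|\ge cr_n .$$
Moreover, for $\mu^*(x,a)=x_1$, the unaugmented estimator satisfies $\sup_{\mathcal P_q}E\int_I|\hat\theta-\theta|\,da\ge cr_n$.

Leaving the sample unweighted gives imbalance $O(n^{-1/2})$ for the function in (b), and the usual $n^{-2/5}$ rate for the curve on $I$. Optimization therefore worsens balance on $I$ by a power of $n$ for every $q<2$. It worsens the rate of the curve for every $q<5/3$.

The least favourable designs vary with $n$, but slow rates also occur for a fixed design.

**Proposition 3 (A fixed design).** Let $P_T$ be uniform on $\{-1,1\}$. In the source, let $X\in\{-1,1\}$ with $P_S(X=1\mid A=a)=(1-a)^\beta/2$, where $\beta>13/2$. Let $\mu^*(x,a)=x$ and $h\asymp n^{-1/5}$. For every nonempty open interval $J\subset(0,1)$, the unaugmented estimator satisfies
$$\liminf_{n\to\infty}\ n^{3/(\beta+1)}\,E\int_J|\hat\theta-\theta|\,da>0 .$$

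Here overlap holds at every dose except $a=1$, yet the exponent can be arbitrarily small. Both results are proved in Supplementary Section C.

## 5 General kernel criteria

Theorem 1 uses the particular centring in (1), so it is natural to look for a better kernel. Let $\Psi$ be a fixed continuous map from $\Omega$ to a real Hilbert space. Suppose that it is *characteristic*, meaning that $\pi\mapsto\Psi\pi$ is injective on probability measures. The corresponding squared maximum mean discrepancy is
$$D_\Psi(\pi)=\|\Psi\pi-\Psi\nu\|^2 .$$
Examples include the Gaussian, Laplace and Matérn kernels and the joint energy distance. The sample criterion replaces $\nu$ by the product of the empirical target covariate law and the empirical dose law. Proposition 1 holds for it with the same proof. Write $\pi^\dagger_\Psi$ for the limit.

**Theorem 3 (No fixed kernel is local in the dose).** Let $\Omega=[0,1]^p\times[0,1]$ with $p\ge1$, and let $M=\infty$. For every continuous characteristic $\Psi$, there are a design satisfying Assumption 1 and an overlap interval $I$ such that $\pi_\Psi^\dagger\ne\nu$ on $\mathcal X\times I$.

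More strongly, the restriction of $\pi^\dagger_\Psi$ to $\mathcal X\times I$ is not of the form $P_T\otimes G$ for any measure $G$ that charges every open subinterval of $I$. The design has bounded densities, and its source support is a finite union of boxes.

The stronger statement shows that the limit cannot be repaired by multiplying it by a positive function of the dose. As in Corollary 1, the unaugmented estimator is inconsistent on $I$ for some smooth $\mu^*$.

The proof is in Supplementary Section D.1. It shows that a criterion without spillover could never move mass from one covariate value to another, however close, and that this contradicts continuity. Criteria that are not Hilbert norms can escape this obstruction.

**Proposition 4 (Wasserstein projection).** Under Assumption 1, every minimizer of the Euclidean Wasserstein distance $W_1(\pi,\nu)$ over $\mathcal C_\infty$ agrees with $\nu$ on $\mathcal X\times I$ for every overlap interval $I$.

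This follows from the familiar nearest-neighbour form of that projection, used for continuous treatments by Martinet (2020). See Supplementary Section D.2.

## 6 Discussion

For the weights studied here, restricting the reported range of doses does not protect against poor overlap elsewhere. The restriction should be made before the weights are fitted. Discarding the units outside an overlap interval produces a design with global overlap, and Proposition 1 then gives the correct limit. By Theorem 1, a minimized criterion that does not tend to zero is a warning about the entire curve.

Our results have limits. The lower bounds concern error integrated over an interval, not error at a single dose. The upper bound in Theorem 2 concerns fixed test functions, so we do not claim that $q\ge5/3$ suffices for the $n^{-2/5}$ rate. The explicit examples use a binary covariate, although Theorem 1 applies equally to continuous ones. Theorem 3 does not quantify the size or range of the spillover, and its target may occupy only part of the source covariate space. It also does not cover signed weights or kernels that change with the sample.

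## SUPPLEMENTARY MATERIAL

## A Preliminaries and proof of Proposition 1

### A.1 Two lemmas

Let $b_X=n_T^{-1}\sum_j\xi(X_j^T)$, $b_A=n^{-1}\sum_i\alpha(A_i)$, and $e_N=\|b_X\|+\|b_A\|$. Both $b_X$ and $b_A$ are averages of bounded, centred, i.i.d. Hilbert-space variables. Hence $e_N$ is bounded, $e_N\to0$ almost surely, and $Ee_N^2\le C(n^{-1}+n_T^{-1})$.

**Lemma A.1.** The following hold with constants that do not depend on the design.

(i) $\Phi_N=\Phi+B_N\Phi+b_N$ for a linear operator $B_N$ and a vector $b_N$ with $\|B_N\|+\|b_N\|\le Ce_N$. In particular, $|D_N(w)^{1/2}-D(\pi_w)^{1/2}|\le Ce_N$ for all feasible $w$.

(ii) For smooth $F$ and probability measures $\pi,\pi'$ on $\Omega$,
$$|(\pi-\pi')(F)|\le C_F\|\Phi\pi-\Phi\pi'\|.$$

*Proof.* For (i), expand $\Phi_N=((\xi-b_X)\otimes(\alpha-b_A),\ \xi-b_X,\ \alpha-b_A)$.

For (ii), integrate $e^{it^\top x+isa}=(\xi+\phi_T)(\alpha+\phi_A)$ to obtain
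$$\phi_\pi=\phi_T\phi_A+\pi(\xi\otimes\alpha)+\phi_A\,\pi(\xi)+\phi_T\,\pi(\alpha). \tag{3}$$
Extend $F$ to a smooth compactly supported function, so that its Fourier transform decays rapidly. Fourier inversion expresses $(\pi-\pi')(F)$ as an integral of $\phi_\pi-\phi_{\pi'}$ against this transform. Apply the Cauchy–Schwarz inequality to the three differences arising from (3), noting that $1/\omega_p$ and $1/\omega_1$ grow polynomially. ∎

**Lemma A.2.** Let $g$ be continuous with compact support in $(0,R)$, and let $K$ and $h$ be as in Assumption 3. There are functions $g_N$, depending only on the doses, such that with probability tending to one,
$$\int g\hat\theta\,dP_A=n^{-1}\sum_ig_N(A_i)\tilde Y_i .$$
They satisfy $\|g_N-g\|_\infty=o_p(1)$. If $P_A$ is uniform and $g$ is smooth, the error is $O_p[h^2+\{\log n/(nh)\}^{1/2}]$.

*Proof.* Let $\hat S_a$ be the local linear design matrix at $a$, and let $K_h=h^{-1}K(\cdot/h)$. The identity holds with
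$$g_N(t)=\int g(a)p_A(a)\,(1,0)\hat S_a^{-1}\bigl(1,(t-a)/h\bigr)^\top K_h(t-a)\,da .$$
The summands of $\hat S_a$ have size and variance $O(1/h)$, and are $O(h^{-2})$-Lipschitz in $a$. Bernstein's inequality on a grid of $n^3$ points gives
$$\sup_a\|\hat S_a-E\hat S_a\|=O_p[\{\log n/(nh)\}^{1/2}].$$
Uniformly on $\operatorname{supp}g$, $E\hat S_a\to p_A(a)\operatorname{diag}(1,\int u^2K)$, with equality for small $h$ when $P_A$ is uniform. Replacing $\hat S_a$ by this limit turns $g_N$ into $K_h*g$. Both bounds follow. ∎

### A.2 Proof of Proposition 1

(a) The map $\Phi$ is continuous, and $\Phi\nu=0$. By Lemma A.1(ii), it is injective on probability measures. Thus $D$ is weakly continuous and strictly convex, and vanishes only at $\nu$. It therefore has a unique minimizer on the compact convex set $\mathcal C_M$.

Measures $vP_S$ with $\|v\|_\infty<M$ are weakly dense in $\mathcal C_M$. For finite $M$, mix with $P_S$. For $M=\infty$, approximate by finitely supported measures, and replace each atom by $P_S$ conditioned on a small ball around it.

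For such a density $v$, the weights $v(Z_i)/\{n^{-1}\sum_jv(Z_j)\}$ are almost surely eventually feasible, and their weighted law converges to $vP_S$. Using a sequence of these measures that converges to $\pi^\dagger$, Lemma A.1(i) gives
$$\limsup D(\pi_{\hat w})\le D(\pi^\dagger)\quad\text{almost surely.}$$
Every limit point of feasible measures $\pi_w$ lies in $\mathcal C_M$, because the source empirical law converges to $P_S$ and lives on its support. Uniqueness gives $\pi_{\hat w}\rightsquigarrow\pi^\dagger$.

The comparison weights are bounded for each $v$, so the argument is unchanged by a penalty with $\lambda_N\to0$. Since it also shows that $\min D_N\to D(\pi^\dagger)$, penalized minimizers satisfy Assumption 2.

(b) Since $\hat w_i\ge0$ and $\sum_i\hat w_i=n$, we have $n^{-1}\sum_i|\tilde Y_i|=O_p(1)$. In Lemma A.2 we may therefore replace $g_N$ by $g$, and then $\hat\mu$ by $\bar\mu$, at a cost of $o_p(1)$. Part (a) gives the expansion, with
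$$\zeta_N=n^{-1}\sum_i\hat w_ig(A_i)\{Y_i-\mu^*(Z_i)\}.$$
Given all covariates and doses, $\zeta_N$ has mean zero and variance at most
$$C\max\{\hat w_i/n:A_i\in\operatorname{supp}g\}\le C.$$
If this maximum does not tend to zero, compactness and weak convergence produce an atom of $\pi^\dagger$ in $\mathcal X\times\operatorname{supp}g$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Put $\Delta=\pi^\dagger-\nu$, and define the potential $U(z)=\int k(z,z')\,d\pi^\dagger(z')$. By (1), $U$ is bounded and Lipschitz, with constants depending only on $\Omega$. First-order optimality gives
$$\pi(U)\ge\pi^\dagger(U)=D(\pi^\dagger)\qquad\text{for all }\pi\in\mathcal C_M. \tag{4}$$

*Step 1: the potential on an overlap interval.* We show that there is a constant $t\in[\min U,\max U]$ such that $u=U-t$ satisfies
$$\eta\,\nu(|u|\psi)\le-\Delta(u\psi)\qquad\text{for all nonnegative }\psi\in C_c(I), \tag{5}$$
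where $\eta=\min(1,M/W-1)>0$.

If $M=\infty$, let $t$ be the minimum of $U$ on $\operatorname{supp}P_S$. By (4), $u=0$ almost everywhere under $\pi^\dagger$. On $\mathcal X\times I$, the measure $\nu$ lives on $\operatorname{supp}P_S$, where $u\ge0$. Thus (5) holds with equality.

If $M<\infty$, choose $t$ with $MP_S(U<t)\le1\le MP_S(U\le t)$. Some element of $\mathcal C_M$ then has a density $w_0$ equal to $M$ on $\{u<0\}$ and to $0$ on $\{u>0\}$. Let $w=d\pi^\dagger/dP_S$. The function $(w-w_0)u$ is nonnegative, and its $P_S$-integral is at most zero by (4). Hence $w=w_0$ almost everywhere on $\{u\ne0\}$, and
$$-\Delta(u\psi)=\int_{u>0}w^*|u|\psi\,dP_S+\int_{u<0}(M-w^*)|u|\psi\,dP_S .$$
Since $w^*\le W$ on $\mathcal X\times I$, we have $M-w^*\ge\eta w^*$ there. This proves (5).

*Step 2: transfer from the marginal to the interval.* Let $Q$ be any law on $\operatorname{supp}P_T$, and define
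$$f(x')=\int c_X(x,x')\,dQ(x),\qquad v(a)=\int u(x,a)\,d(Q-P_T)(x).$$
Because $c_X$ integrates to zero against $P_T$ in either argument, $P_T(f)=0$. For the same reason, (1) gives
$$v(a)=\int f(x')\{1+c_A(a,a')\}\,d\pi^\dagger(x',a').$$
Fix $\chi\in C_c^\infty(I)$ with $P_A(\chi)=1$. Since $\int\chi''(a)|a-a'|\,da=2\chi(a')$, we have
$$\int\chi''(a)c_A(a,a')\,da=2-2\chi(a').$$
Integrating $v$ against $\chi''$, and using $\nu(f\chi)=0$, yields
$$\Delta(f\chi)=\pi^\dagger(f)-\tfrac12\int\chi''(a)v(a)\,da. \tag{6}$$

*Step 3: the marginal is tilted.* Suppose that $Q$ satisfies Assumption 4. Since $c_A$ integrates to zero against $P_A$, we have $(Q\otimes P_A)(U)=\pi^\dagger(f)$. By (4),
$$\pi^\dagger(f)\ge D(\pi^\dagger). \tag{7}$$

*Parts (a) and (c).* Suppose that $\Delta=0$ on $\mathcal X\times I$. By (5) and continuity, $u=0$ on $\operatorname{supp}P_T\times I$. Hence $v=0$ on $I$, and (6) gives $\pi^\dagger(f)=0$ for every law $Q$ on $\operatorname{supp}P_T$.

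In case (a), (7) then forces $D(\pi^\dagger)=0$, contrary to the failure of global overlap. In case (c), take $Q=(\pi^\dagger)^X$. Then $\pi^\dagger(f)=\|\pi^\dagger(\xi)\|^2>0$, again a contradiction.

*Part (b).* Choose a nonnegative Lipschitz $\psi\in C_c(I)$ with $\psi p_A\ge|\chi''|$. As $L\ge1$, we have $|Q-P_T|\le LP_T$. Thus (5) gives
$$\Bigl|\int\chi''v\,da\Bigr|\le L\,\nu(|u|\psi)\le-\frac L\eta\,\Delta(u\psi).$$
By (6) and (7), the function
$$F=f\chi-\frac{L}{2\eta}\,u\psi$$
satisfies $\Delta(F)\ge D(\pi^\dagger)$. The functions $f$ and $u$ are bounded and Lipschitz with constants depending only on $\Omega$, which gives the stated bounds on $F$. ∎

### B.2 Proof of Corollary 1

Let $J$ be an overlap interval with rational endpoints. By Theorem 1(a), there are $f_J\in C^\infty(\mathbb R^p)$ and $g_J\in C_c(J)$ with $\Delta(f_Jg_J)\ne0$. Hence $\{F:\Delta(Fg_J)=0\}$ is a closed hyperplane in $C(\Omega)$. These are the hyperplanes in the statement.

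Every overlap interval $I$ contains such a $J$. Suppose that the integrated error on $I$ tends to zero in probability. By Proposition 1(b),
$$\zeta_N\to-\Delta\{(\mu^*-\bar\mu)g_J\}\quad\text{in probability.}$$
The variables $\zeta_N$ are centred and uniformly integrable, so this limit is zero. Thus $\mu^*-\bar\mu$ lies in the hyperplane for $J$.

Finally, each map $f\mapsto\Delta(fg_J)$ is a nonzero continuous functional on the Fréchet space $C^\infty(\mathbb R^p)$. By Baire's theorem, some $f$ avoids all their kernels. Take $\mu^*(x,a)=f(x)$. ∎

### B.3 Proof of Proposition 2

Rescaling the dose multiplies $c_A$ by $s$. The criterion becomes
$$sD_0(\pi)+\|\pi(\xi)\|^2,\qquad D_0(\pi)=\|\pi(\xi\otimes\alpha)\|^2+\|\pi(\alpha)\|^2 .$$
By (3), $D_0(\pi)=0$ exactly when $\pi=\pi^X\otimes P_A$. The law $Q^\dagger$ exists and is unique, by compactness and strict convexity. Comparison with $Q^\dagger\otimes P_A$ gives
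$$sD_0(\pi_s^\dagger)+\|\pi_s^\dagger(\xi)\|^2\le\|Q^\dagger(\xi)\|^2 .$$
Every limit point therefore has the form $Q\otimes P_A\in\mathcal C_M$ with $\|Q(\xi)\|\le\|Q^\dagger(\xi)\|$. Hence $Q=Q^\dagger$. ∎

### B.4 A balanced binary covariate

Let $P_T$ be uniform on $\{-1,1\}$ and $P_A$ uniform on $[0,R]$. Then $c_X(x,x')=xx'$, so
$$k=xx'+2\,\mathbf 1\{x=x'\}\,c_A.$$
Write $\pi=\rho\,\delta_1\otimes G_++(1-\rho)\,\delta_{-1}\otimes G_-$, and put
$$\kappa(G)=\int_0^R\{G([0,a])-a/R\}^2\,da.$$
The one-dimensional energy distance is $\iint c_A\,dG\,dG=2\kappa(G)$. Therefore
$$D(\pi)=(2\rho-1)^2+4\rho^2\kappa(G_+)+4(1-\rho)^2\kappa(G_-).$$
Under support constraints alone, $G_+$ and $G_-$ can be optimized separately. If their optimal values are $\kappa_+$ and $\kappa_-$, the optimal $\rho$ satisfies
$$2\rho-1=\frac{\kappa_--\kappa_+}{1+\kappa_-+\kappa_+}. \tag{8}$$

In Example 1, $G_-=P_A$ and $G_+$ is the law of $\min(A,R/2)$. Thus $\kappa_-=0$, $\kappa_+=R/24$, and $\rho=12/(24+R)$. Both laws agree with $P_A$ on $I$. At each dose in $I$, the mean of $1+2X$ under $\pi^\dagger$ is $(24-R)/(24+R)$. Proposition 1(b) gives the stated limit.

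For the cancellation example, let $P_S(X=1\mid A=a)$ equal $1$, $1/2$ and $0$ on the three successive thirds of $[0,R]$. Global overlap and Assumption 4 both fail. By symmetry, $\kappa_+=\kappa_-$, so $\rho=1/2$ and $\pi^\dagger=\nu$ on the open middle third.

## C Proofs for Section 4

### C.1 Proof of Theorem 2(a)

We compare with truncated oracle weights, as in truncated importance sampling (Ionides, 2008). Put $\tau=n^{1/q}$ and $v=\min(w^*,\tau)$. The moment bound gives
$$P_S(w^*-v)\le2\tau^{1-q}=2r_n,\qquad n^{-1}P_S(v^2)\le2n^{-1}\tau^{2-q}=2r_n^2 .$$
Let $\bar v=n^{-1}\sum_iv(Z_i)$. Since $P_S(w^*)=1$, $P_S(w^*\Phi)=0$, and $\Phi$ is bounded,
$$E|\bar v-1|+E\Bigl\|n^{-1}\sum_iv(Z_i)\Phi(Z_i)\Bigr\|\le Cr_n .$$
On the event $\bar v\ge1/2$, the weights $v(Z_i)/\bar v$ are feasible for large $n$, because $2\tau\le n/4$. The complementary event has probability $O(r_n)$, and $D$ is bounded. Lemma A.1(i) now gives
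$$E\,D(\pi_{\hat w})^{1/2}\le C(r_n+Ee_N)\le C'r_n,$$
uniformly over $\mathcal P_q$. Apply Lemma A.1(ii) with $\pi'=\nu$. ∎

### C.2 Proof of Theorem 2(b)

*The design.* Write $r=r_n$. Let the first covariate take values in $\{0,1\}$, set the others to zero, and identify $X$ with its first coordinate. Take
$$P_T(X=1)=r,\qquad P_S(X=1\mid A=a)=\begin{cases}r,&a\le1/2,\\1/n,&a>1/2.\end{cases}$$
Then $w^*=1$ for $a\le1/2$. For $a>1/2$, $w^*(1,a)=n^{1/q}$ and $w^*(0,a)\le1$. Thus $P_S\{(w^*)^q\}\le3/2$, and the design lies in $\mathcal P_q$.

Let $\mathcal E$ be the event that no source unit has $X=1$ and $A>1/2$. Its probability is $\{1-1/(2n)\}^n\ge1/2$.

*The criterion.* For a law $\pi$ on $\{0,1\}\times[0,1]$, let $\gamma=r^{-1}\pi(\{1\}\times\cdot)$. Write $m$ for its mass and $\Gamma(a)=\gamma([0,a])$. Here $\xi(x)=(x-r)(e^{it_1}-1)$ and $\|e^{it_1}-1\|^2=2$, so
$$D(\pi)=2r^2\{(m-1)^2+\|\gamma(\alpha)-\pi(\alpha)\|^2\}+\|\pi(\alpha)\|^2. \tag{9}$$
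Define
$$H(\gamma)=(m-1)^2+\|\gamma(\alpha)\|^2=(m-1)^2+2\int_0^1\{\Gamma(a)-ma\}^2\,da.$$
The triangle inequality and (9) give
$$H(\gamma)^{1/2}\le\{(\sqrt2\,r)^{-1}+1\}\,D(\pi)^{1/2}. \tag{10}$$
If $\gamma$ lives on $[0,1/2]$, the range $[1/2,1]$ contributes $m^2/12$ to $H$. In that case
$$H(\gamma)=\frac1{13}+\frac{13}{12}\Bigl(m-\frac{12}{13}\Bigr)^2+2\int_0^{1/2}\{\Gamma(a)-ma\}^2\,da. \tag{11}$$
The value $1/13$ is attained by $12/13$ times the law of $\min(A,1/2)$.

*A competitor.* Fix $\epsilon>0$. By spreading the atom of this minimizer to its left, choose a bounded function $b\ge0$, vanishing outside $[0,1/2]$, with $H(b\,da)\le1/13+\epsilon$. For large $n$, let $\pi_b$ have uniform dose marginal and $\pi_b(X=1\mid A=a)=rb(a)$. By (9),
$$D(\pi_b)\le2r^2(1/13+\epsilon).$$
The density $d\pi_b/dP_S$ is bounded uniformly in $n$. Its normalized sample values are thus feasible with probability tending to one, and the embedding of their weighted law is within $O_p(n^{-1/2})$ of $\Phi\pi_b$. By Lemma A.1(i),
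$$D(\pi_{\hat w})^{1/2}\le r\{2(1/13+\epsilon)\}^{1/2}+O_p(n^{-1/2}).$$

*Conclusion.* Let $\hat\gamma$ correspond to $\pi_{\hat w}$. Since $n^{-1/2}=o(r)$ and $\epsilon$ is arbitrary, (10) gives $H(\hat\gamma)\le1/13+o_p(1)$. On $\mathcal E$, formula (11) applies. It shows that $\hat m\to12/13$ and $\hat\Gamma(a)\to12a/13$ in $L^2(0,1/2)$, both in probability. Hence $\hat\gamma(g)=-\int g'\hat\Gamma\to12/13$, and on $\mathcal E$,
$$(\pi_{\hat w}-\nu)(x_1g)=r\{\hat\gamma(g)-1\}=-r\{1/13+o_p(1)\}.$$
This proves the first bound.

The unaugmented estimator is linear in the outcomes, with coefficients determined by the covariates and doses. By conditional Jensen's inequality, it suffices to treat noiseless outcomes $Y_i=X_i$. Here $\theta\equiv r$. On $\mathcal E$, Lemma A.2 gives
$$\int g(\hat\theta-\theta)\,da=r\{\hat\gamma(g_N)-1\}=-r\{1/13+o_p(1)\}.$$
The absolute value of the left side is at most $\|g\|_\infty\int_I|\hat\theta-\theta|\,da$. ∎

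### C.3 Proof of Proposition 3

As above, we may take $Y_i=X_i$. Now $\theta\equiv0$. Fix $g\in C_c^\infty(J)$ with $\int g=1$.

*An explicit minimizer.* Let $\tilde\pi$ minimize the population criterion $D$ over all laws on the source points. Both groups are nonempty with probability tending to one, and Section B.4 applies. Between two consecutive doses of a group, the best constant approximation to the function $a$ is the midpoint. Thus $G_\pm$ is the law of the dose in group $\pm1$ that is nearest to a uniform variable.

The largest gap between doses, including the end gaps, is $O_p(\log n/n)$ in group $-1$ and $o_p(1)$ in group $+1$. In group $+1$ it is also $O_p(\log n/n)$ on any fixed interval $[0,b]$ with $b<1$. It follows that
$$\kappa_-=O_p(\log n/n),\qquad G_\pm(g)=1+O_p(\log n/n).$$
All atoms of $\tilde\pi$ are uniformly $o_p(1)$, so $\tilde\pi$ satisfies the cap with probability tending to one.

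Let $t_n=n^{-1/(\beta+1)}$. With probability $[1-1/\{2n(\beta+1)\}]^n\ge1/2$, group $+1$ has no dose above $1-t_n$. On this event $\kappa_+\ge t_n^3/3$. Since $\kappa_\pm\le1$, (8) gives
$$\tilde\pi(xg)\le-t_n^3/9+O_p(\log n/n). \tag{12}$$

*Passing to the empirical criterion.* Put $y=\Phi\tilde\pi$ and $\hat y=\Phi\pi_{\hat w}$. With probability tending to one, they minimize $\|y'\|^2$ and $\|y'+B_Ny'+b_N\|^2$, respectively, over the same bounded convex set. Their first-order conditions give
$$\langle y,\hat y-y\rangle\ge0,\qquad\langle\hat y+d_N,\,y-\hat y\rangle\ge0,$$
where $d_N=(\mathrm{Id}+B_N)^*(\hat y+B_N\hat y+b_N)-\hat y$ has norm at most $Ce_N$. Adding the inequalities gives $\|\hat y-y\|\le Ce_N$.

By Lemmas A.1(ii) and A.2,
$$\int g\hat\theta\,da=\pi_{\hat w}(xg_N)=\tilde\pi(xg)+O_p\{n^{-2/5}(\log n)^{1/2}\}.$$
For $\beta>13/2$ the remainder is $o_p(t_n^3)$, so (12) proves the claim. ∎

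## D Proofs for Section 5

### D.1 Proof of Theorem 3

Suppose that the stronger statement is false. Then the following holds in every design of the stated kind:

> **(L)** For every overlap interval $I$, the restriction of $\pi^\dagger_\Psi$ to $\mathcal X\times I$ equals $P_T\otimes G$, for some $G$ that charges every open subinterval of $I$.

Define the strip $S=\mathcal X\times[1/3,2/3]$ and the lines $\ell_x=\{x\}\times[0,1]$. Translating $\Psi$ does not change the criterion, so assume that $\Psi(z_0)=0$ for some $z_0\in S$. The map $\Psi$ remains injective on nonnegative measures of any given total mass. Let $\Pi$ be the orthogonal projection onto the closed linear span $\mathcal H_S$ of $\Psi(S)$.

For a probability measure $\lambda$ and a nonempty compact set $\Sigma$, let $\operatorname{pr}_\Sigma\lambda$ be the law $\pi$ on $\Sigma$ that minimizes $\|\Psi\pi-\Psi\lambda\|$. We use two facts.

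First, if compact sets $\Sigma_j$ decrease to $\Sigma$ and $\nu_j\rightsquigarrow\lambda$, then
$$\operatorname{pr}_{\Sigma_j}\nu_j\rightsquigarrow\operatorname{pr}_\Sigma\lambda. \tag{13}$$
Indeed, every limit point lives on $\Sigma$, and every law on $\Sigma$ is a competitor for every $j$.

Second, by first-order optimality, the potential $z\mapsto\langle\Psi\pi-\Psi\lambda,\Psi(z)\rangle$ of $\pi=\operatorname{pr}_\Sigma\lambda$ is constant on $\operatorname{supp}\pi$.

*Step 1: two consequences of (L).* Let $x\ne x'$, let $\lambda$ be a law on $\ell_x$, and let $\pi=\operatorname{pr}_{S\cup\ell_{x'}}\lambda$. We claim that
$$\Psi\lambda-\Psi\pi\perp\mathcal H_S,\qquad \pi=\sigma+\lambda'\ \text{ with $\sigma\ge0$ on $\ell_x\cap S$ and $\lambda'\ge0$ on $\ell_{x'}$}. \tag{14}$$

Choose nondegenerate closed boxes $V_j,V_j'\subset\mathcal X$ decreasing to $\{x\}$ and $\{x'\}$. Choose positive continuous dose densities $p_j$ whose laws converge weakly to the dose marginal of $\lambda$. Given a set $\Sigma_j$, form a source law by drawing $A$ from $p_j$ and then drawing $X$ uniformly from the section of $\Sigma_j$ at $A$. In both constructions below, this law has a bounded density and support $\Sigma_j$. In both, $\Sigma_j$ decreases to $S\cup\ell_{x'}$ and $\nu_j\rightsquigarrow\lambda$, so the projections converge to $\pi$ by (13).

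For the first construction, take
$$\Sigma_j=S\cup(V_j'\times[0,1]),\qquad P_T=(1-j^{-1})\operatorname{Unif}(V_j)+j^{-1}\operatorname{Unif}(\mathcal X).$$
Then $(1/3,2/3)$ is an overlap interval. By (L), the support of the projection contains $S$. Its potential is therefore constant on $S$, and it vanishes at $z_0$. Passing to the limit proves the orthogonality in (14).

For the second construction, let $I_j=(1/3-j^{-1},2/3+j^{-1})$ for $j\ge4$, and take
$$\Sigma_j=S\cup(V_j\times\bar I_j)\cup(V_j'\times[0,1]),\qquad P_T=\operatorname{Unif}(V_j).$$
Then $I_j$ is an overlap interval, and $S\subset\mathcal X\times I_j$. By (L), the projection lives on $(V_j\cup V_j')\times[0,1]$. Its limit $\pi$ thus lives on $\ell_x\cup\ell_{x'}$. Since $\pi$ also lives on $S\cup\ell_{x'}$, this proves the rest of (14).

By scaling, we extend the projections and (14) to finite nonnegative measures, preserving total mass.

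*Step 2: sweeping onto the strip preserves the covariate.* We show that for every finite nonnegative measure $\lambda$ on $\ell_x$, there is a nonnegative measure $\mathsf B\lambda$ on $\ell_x\cap S$, of the same mass, such that
$$\Psi(\mathsf B\lambda)=\Pi\Psi\lambda. \tag{15}$$

Fix $x'\ne x$ and set $\lambda_0=\lambda$. Given $\lambda_k$ on one of the lines $\ell_x,\ell_{x'}$, project it onto the union of $S$ and the other line. By (14), the result is $\sigma_k+\lambda_{k+1}$, with $\sigma_k$ on $S\cap(\ell_x\cup\ell_{x'})$ and $\lambda_{k+1}$ on the other line. Put
$$v_k=\Psi\lambda_k-\Psi\sigma_k-\Psi\lambda_{k+1},\qquad y_k=(\mathrm{Id}-\Pi)\Psi\lambda_k .$$
Since $v_k\perp\mathcal H_S$ and $\Psi\sigma_k\in\mathcal H_S$, we have $v_k=y_k-y_{k+1}$.

Compare the projection with the measure of equal mass at $z_0$, whose embedding is zero. First-order optimality gives $\langle v_k,\Psi\sigma_k+\Psi\lambda_{k+1}\rangle\ge0$, that is, $\langle v_k,y_{k+1}\rangle\ge0$. Therefore
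$$\|y_k\|^2\ge\|v_k\|^2+\|y_{k+1}\|^2,$$
and so $v_k\to0$. The masses of the $\sigma_k$ are summable. It follows that $\Psi\lambda_k-\Psi\lambda_{k+1}\to0$.

The masses of the $\lambda_k$ decrease to some $m\ge0$. Along a subsequence, $\lambda_{2k}$ and $\lambda_{2k+1}$ converge weakly to two measures of mass $m$. These have the same embedding and live on disjoint lines. Injectivity forces $m=0$.

Summing the identities $\Pi\Psi\lambda_k=\Psi\sigma_k+\Pi\Psi\lambda_{k+1}$ now gives (15) with $\mathsf B\lambda=\sum_k\sigma_k$. This measure has the mass of $\lambda$ and lives on $S\cap(\ell_x\cup\ell_{x'})$. By (15) and injectivity, it does not depend on $x'$. Taking two different values of $x'$ shows that it lives on $S\cap\ell_x$.

*Step 3: contradiction.* Let $z=(x,1)$ and $x'\ne x$. Write $\operatorname{pr}_{S\cup\ell_{x'}}\delta_z=\sigma+\lambda'$ as in (14). The orthogonality in (14), together with (15) for each of the two lines, gives
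$$\Psi(\mathsf B\delta_z)=\Psi(\sigma+\mathsf B\lambda').$$
Both measures have mass one, so they are equal. But $\mathsf B\delta_z$ lives on $\ell_x$, while $\mathsf B\lambda'$ lives on $\ell_{x'}$. Hence $\lambda'=0$, and the projection of $\delta_z$ lives on $S$.

The point mass at $(x',1)$ was a competitor in this projection. Therefore, for every $x'\ne x$,
$$\|\Psi(x,1)-\Psi(x',1)\|\ge\min\{\|\Psi(z)-\Psi\pi\|:\pi\text{ a law on }S\}.$$
The right side does not depend on $x'$, and it is positive by compactness and injectivity. Letting $x'\to x$ contradicts the continuity of $\Psi$. ∎

### D.2 Proof of Proposition 4

Let $\Sigma=\operatorname{supp}P_S$. Every $\pi\in\mathcal C_\infty$ satisfies $W_1(\pi,\nu)\ge\int\operatorname{dist}(z,\Sigma)\,d\nu(z)$, and a measurable nearest-point map attains this bound. An optimal coupling for any minimizer therefore sends almost every $z=(x,a)$ to a nearest point $z'=(x',a')$ of $\Sigma$. We may assume that $x\in\operatorname{supp}P_T$, so that $\{x\}\times I\subset\Sigma$.

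If $a\in I$, then $z'=z$. If $a\notin I$, then $a'\notin I$. Otherwise, any point $(x,a'')$ with $a''\in I$ strictly between $a$ and $a'$ would be a closer point of $\Sigma$. Thus no mass enters, leaves, or moves within $\mathcal X\times I$. ∎
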